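# A MAXIMUM PRINCIPLE PROOF OF THE APPROXIMATION THEOREM FOR AN OPTIMAL CONTROL PROBLEM WITH DISTRIBUTED IMPULSES

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** Heat sources acting at points $x_1,\dots,x_n$ of $\Omega\subset\mathbf R^N$ lead to the system

$$
\begin{cases}
y_t-\Delta y=\sum_{i=1}^n u_i(t)\otimes\delta_{x_i} & \text{in } Q=(0,T)\times\Omega,\\
y=0 & \text{on } (0,T)\times\partial\Omega,\\
y(0,x)=y_0(x) & \text{in }\Omega .
\end{cases}\tag{1.1}
$$

The controls range over

$$U=\{u\in (L^\infty(0,T))^n;\ L_{1i}\le u_i\le L_{2i}\ \text{a.e.},\ i=1,\dots,n\}.$$

Problem $(P)$ is to minimize $I(u)=\|y^u-\tilde y\|_{L^1(Q)}$ on $U$, where $y^u$ solves (1.1) and $\tilde y$ is a given target. Replacing each $\delta_{x_i}$ by a continuous probability density $\eta_k(\cdot-x_i)$ concentrated in $B(x_i,1/k)$ gives a state $y_k^u$, a cost $I_k$ and a problem $(P_k)$.

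Aniţa and Moroşanu [2, Theorem 3.1] state that the optimal controls $u^*$ of $(P)$ and $u_k^*$ of $(P_k)$ satisfy

$$\lim_{k\to\infty} I_k(u_k^*)=\lim_{k\to\infty} I(u_k^*)=I(u^*),\tag{1.2}$$

$$u_k^*\rightharpoonup u^*\quad\text{weak star in }(L^\infty(0,T))^n.\tag{1.3}$$

Their statement takes $u^*$ to be the only optimal control of $(P)$. Their proof applies the compactness theorem of Baras [3] three times, introduces a second family of smooth sources, and identifies the limit by strict convexity of $I$.

We give a direct proof. The definition of a weak solution expresses $I$ and $I_k$ as suprema of affine functions, and one quadratic barrier shows that these functions differ by $O(1/k)$. No compactness of states, $L^p$ regularity estimate or heat kernel bound is used. We obtain (1.2) for every choice of optimal controls, with an explicit error $O(1/k)$, and (1.3) under the uniqueness premise of [2].

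That premise is presented in [2] as a fact, but it has to be assumed. The cost $I$ need not be strictly convex, and **(1.3) is false in general without uniqueness**. What remains true in all cases is that every weak star cluster point of $\{u_k^*\}$ is optimal.

Section 2 contains the barrier estimate and, for completeness, the construction of the states. Section 3 proves the approximation theorem. Section 4 gives an example in which (1.3) fails and the error in the optimal values is exactly of order $1/k$.

Problem $(P)$ is studied in [1]. Treating point sources by duality is classical; for pointwise control see [6], [12]. Error estimates for regularized Dirac masses appear in [9], [10]. The reflection and barrier in Lemma 2.1 follow the method of Brandt [4], in the form given for the Poisson equation in [8, §3.4]. The passage from convergence of costs to convergence of minimizers is standard. Our contribution is the short proof obtained from these ideas, the resulting rate for $(P_k)$, and the example.

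**2. Weak solutions and test functions.** The hypotheses are those of [2]. The set $\Omega$ is bounded and open with smooth boundary ($C^{2,\alpha}$ suffices), $y_0\in L^1(\Omega)$, $\tilde y\in L^1(Q)$, and $L_{1i}\le L_{2i}$ are real numbers. The functions $\eta_k$ are continuous and nonnegative, vanish outside $B(0,1/k)$, and have integral one. Put

$$R=\tfrac12\min_i\operatorname{dist}(x_i,\partial\Omega),\qquad K=\frac{NT}{R}+\frac R2,\qquad M=\max_{i,j}|L_{ji}|.$$

We always take $k\ge 1/R$. Write $H\zeta=\zeta_t+\Delta\zeta$ and

$$W=\{\zeta\in C^{1,2}([0,T]\times\overline\Omega);\ \zeta(T,\cdot)=0,\ \zeta=0\text{ on }[0,T]\times\partial\Omega\},$$

$$Z=\{\zeta\in W;\ |H\zeta|\le1\},\qquad \zeta_{ki}(t)=\int_\Omega\eta_k(x-x_i)\zeta(t,x)\,dx .$$

**Definition.** *For $u\in U$, the weak solution $y^u$ is a function in $C([0,T];L^1(\Omega))$ such that*

$$-\int_Q y^u\,H\zeta\,dx\,dt=\int_\Omega y_0\,\zeta(0,x)\,dx+\sum_{i=1}^n\int_0^Tu_i(t)\zeta(t,x_i)\,dt\qquad\forall\zeta\in W.\tag{2.1}$$

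*The weak solution $y_k^u$ is defined in the same way, with $\zeta_{ki}(t)$ in place of $\zeta(t,x_i)$.*

We use two classical facts about the heat equation, written with time reversed.

(A) *Weak maximum principle* [7, Ch. 2]. Let $D$ be bounded and open, and let $h\in C^{1,2}([0,T]\times\overline D)$ satisfy $Hh\ge0$. If $h\le0$ on $[0,T]\times\partial D$ and at $t=T$, then $h\le0$.

(B) *Solvability for smooth data* [11, Ch. IV, Theorem 5.2]. For each $\psi\in C_0^\infty(Q)$ there is $\zeta\in W$ with $H\zeta=\psi$.

The norm of $f\in L^1(Q)$ is the supremum of $\int_Qf\psi$ over $\psi\in C_0^\infty(Q)$ with $|\psi|\le1$. Hence (B) gives

$$\|f\|_{L^1(Q)}=\sup_{\zeta\in Z}\int_Q f\,H\zeta\,dx\,dt.\tag{2.2}$$

**Lemma 2.1.** *For all $\zeta\in Z$, $t\in[0,T]$ and $i=1,\dots,n$,*

$$|\zeta_{ki}(t)-\zeta(t,x_i)|\le K/k.\tag{2.3}$$

**Proof.** Since $\zeta_{ki}(t)$ is an average of $\zeta(t,\cdot)$ over $B(x_i,1/k)$, it suffices to show that $|\nabla\zeta(t,a)|\le K$ for $a\in B(x_i,R)$. Note that $\overline B(a,R)\subset\Omega$, and that $|\zeta|\le T$ by (A) applied to $\pm\zeta-(T-t)$.

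Choose orthonormal coordinates $x=(s,x')$ with origin at $a$ and with the $s$-axis in an arbitrary direction. On the half-ball $D=\{|x|<R,\ s>0\}$ compare

$$w(t,x)=\frac{\zeta(t,s,x')-\zeta(t,-s,x')}2\qquad\text{and}\qquad v(x)=\frac{T|x|^2}{R^2}+Ks\Big(1-\frac sR\Big).$$

We have $Hw\ge-1$ and $Hv=2NT/R^2-2K/R=-1$. Where $s=0$ or $t=T$, we have $w=0\le v$. Where $|x|=R$, we have $w\le T\le v$. Thus $w\le v$ by (A). Taking $x'=0$, dividing by $s$ and letting $s\searrow0$ gives $\partial_s\zeta(t,a)\le K$. The direction was arbitrary, so $|\nabla\zeta(t,a)|\le K$. ∎

The next result is known [1], [2] and ensures that the costs are defined. We include a proof so that nothing from those papers is assumed.

**Theorem 2.1.** *For each $u\in U$ the weak solutions $y^u$ and $y_k^u$ exist and are unique, and $y_k^u\to y^u$ in $C([0,T];L^1(\Omega))$.*

**Proof.** Uniqueness follows by applying (2.2) to the difference of two solutions.

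Let $S(t)$ be the Dirichlet heat semigroup. It is symmetric, positivity preserving, contractive and strongly continuous on $L^1(\Omega)$ [5, Ch. 1]. For an initial value in $L^1(\Omega)$ and a source in $L^1(Q)$, Duhamel's formula gives a weak solution: integrate by parts for smooth compactly supported data, and then use density. Therefore

$$y_k^u(t)=S(t)y_0+\sum_{i=1}^n\int_0^tu_i(t-\tau)g_{ki}(\tau)\,d\tau,\qquad g_{ki}(\tau)=S(\tau)\eta_k(\cdot-x_i),\tag{2.4}$$

and $-\int_Qg_{ki}H\zeta=\zeta_{ki}(0)$ for $\zeta\in W$. By (2.2) and (2.3),

$$\|g_{ki}-g_{li}\|_{L^1(Q)}\le K(1/k+1/l).$$

So (2.4) is a Cauchy sequence in $C([0,T];L^1(\Omega))$. Its limit satisfies (2.1), because $\zeta_{ki}\to\zeta(\cdot,x_i)$ uniformly for each $\zeta\in W$. ∎

**3. Approximating problems. Convergence.** The two problems to be compared are

$(P)$ Minimize $I(u)=\|y^u-\tilde y\|_{L^1(Q)}$ over $u\in U$;

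$(P_k)$ Minimize $I_k(u)=\|y_k^u-\tilde y\|_{L^1(Q)}$ over $u\in U$.

Set $C=nMTK$.

**Theorem 3.1.** *Problems $(P)$ and $(P_k)$ have optimal controls. For any choice $u^*$, $u_k^*$ of such controls,*

$$|I_k(u_k^*)-I(u^*)|\le\frac Ck,\qquad 0\le I(u_k^*)-I(u^*)\le\frac{2C}k .\tag{3.1}$$

*Every subsequence of $\{u_k^*\}$ has a further subsequence converging weak star to an optimal control of $(P)$. If $u^*$ is the only optimal control of $(P)$, then $u_k^*\rightharpoonup u^*$ weak star in $(L^\infty(0,T))^n$.*

**Proof.** Apply (2.2) to $\tilde y-y^u$ and to $\tilde y-y_k^u$, and use the definition of weak solutions. With $c(\zeta)=\int_Q\tilde y\,H\zeta\,dx\,dt+\int_\Omega y_0\,\zeta(0,x)\,dx$, this gives

$$
\begin{aligned}
I(u)&=\sup_{\zeta\in Z}\Big\{c(\zeta)+\sum_{i=1}^n\int_0^Tu_i(t)\zeta(t,x_i)\,dt\Big\},\\
I_k(u)&=\sup_{\zeta\in Z}\Big\{c(\zeta)+\sum_{i=1}^n\int_0^Tu_i(t)\zeta_{ki}(t)\,dt\Big\}.
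\end{aligned}\tag{3.2}
$$

As suprema of weak star continuous functions, $I$ and $I_k$ are weak star lower semicontinuous. The set $U$ is weak star sequentially compact, so both attain their minima.

By Lemma 2.1, the two expressions in braces differ by at most $C/k$. Hence $|I_k-I|\le C/k$ on $U$, and

$$I(u^*)\le I(u_k^*)\le I_k(u_k^*)+\frac Ck\le I_k(u^*)+\frac Ck\le I(u^*)+\frac{2C}k .$$

This chain contains both estimates in (3.1).

In particular, $\{u_k^*\}$ is a minimizing sequence for $I$. Every subsequence has a further subsequence converging weak star in $U$, and its limit is optimal by lower semicontinuity. If $u^*$ is the only optimal control, all these limits equal $u^*$, so the whole sequence converges to $u^*$. ∎

**4. An example.** This section is not needed for Theorem 3.1. It shows that the uniqueness hypothesis cannot be dropped and that the order of the first estimate in (3.1) cannot be improved. Take

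$$N=n=1,\quad\Omega=(-1,1),\quad x_1=0,\quad y_0=0,\quad L_{11}=-1,\quad L_{21}=1,\quad\tilde y(t,x)=\operatorname{sgn}x .$$

For $k\ge2$ choose $\eta_k$ with support in $\{x;\ 1/(2k)<(-1)^kx<1/k\}$.

**Theorem 4.1.** *For these data $I\equiv2T$ on $U$, so every control is optimal for $(P)$. The only optimal control of $(P_k)$ is the constant $u_k^*=(-1)^k$. Thus $\{u_k^*\}$ has no weak star limit. Moreover,*

$$\min_U I-\min_U I_k\ge\frac{T^2e^{-\pi^2T}}{2k}.\tag{4.1}$$

**Proof.** By (2.4) and the positivity of $S$, we have $|y_k^u(t)|\le\phi$, where $\phi=\int_0^\infty S(\tau)\eta_k\,d\tau$ solves $-\phi''=\eta_k$, $\phi(\pm1)=0$. The Green function of this problem is

$$\tfrac12\big(1-\max(x,\xi)\big)\big(1+\min(x,\xi)\big)\le\tfrac12 .$$

Hence $|y_k^u|\le1/2$, and $|y^u|\le1/2$ by Theorem 2.1. For such values of $y$ and for $x\neq0$,

$$|y-\operatorname{sgn}x|=1-y\operatorname{sgn}x.\tag{4.2}$$

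By uniqueness of weak solutions, $y^u$ is even in $x$. Integrating (4.2) therefore gives $I(u)=2T$.

For $y_k^u$, formulas (4.2) and (2.4) and the symmetry of $S$ give

$$I_k(u)=2T-\int_0^Tu(t)\Big(\int_0^{T-t}b_k(\tau)\,d\tau\Big)dt,\qquad b_k(\tau)=\int_\Omega\eta_k\,S(\tau)\operatorname{sgn}\,dx.\tag{4.3}$$

The function $S(\tau)\operatorname{sgn}$ is odd in $x$. Its restriction to $(0,1)$ thus solves the heat equation on that interval with zero boundary values and initial value $1\ge\sin\pi x$. By comparison, this restriction is at least $e^{-\pi^2\tau}\sin\pi x$. Since $\sin\pi x\ge2x\ge1/k$ on $[1/(2k),1/k]$, we get

$$(-1)^kb_k(\tau)\ge e^{-\pi^2T}/k\qquad(0<\tau\le T).$$

The coefficient of $u(t)$ in the integral in (4.3) therefore has the strict sign $(-1)^k$ for all $t<T$. So the only minimizer is $u\equiv(-1)^k$, and inserting it in (4.3) yields (4.1). ∎

**Observations.** i) Requiring $\eta_k$ to be even does not restore (1.3). For the other data above, $y_k^u$ is then even, so $I_k\equiv2T$ and any sequence in $U$ is a sequence of optimal controls.

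ii) The uniqueness hypothesis does hold when the points $x_i$ are distinct and $\tilde y=y^{\bar u}$ for some $\bar u\in U$. Indeed, an optimal $u$ then satisfies $y^u=y^{\bar u}$. Test (2.1) with $\zeta=\theta(t)\chi(x)$, where $\theta\in C_0^\infty(0,T)$ and $\chi\in C_0^\infty(\Omega)$ equals $1$ at $x_i$ and $0$ at the other points $x_j$. This gives $u_i=\bar u_i$ for each $i$.

## REFERENCES

1. Aniţa, S. – *Optimal control of parameter distributed systems with impulses*, Appl. Math. Optim. 29 (1994), 93–107.
2. Aniţa, S., Moroşanu, C. – *Approximation of an optimal control problem with distributed impulses*, An. Ştiinţ. Univ. "Al. I. Cuza" Iaşi, s. I a, Mat. 39 (1993), f. 2.
3. Baras, P. – *Compacité de l'opérateur $f\mapsto u$ solution d'une équation non linéaire $(du/dt)+Au\ni f$*, C. R. Acad. Sci. Paris, sér. A, 286 (1978), 1113–1116.
4. Brandt, A. – *Interior Schauder estimates for parabolic differential- (or difference-) equations via the maximum principle*, Israel J. Math. 7 (1969), 254–262.
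5. Davies, E.B. – *Heat Kernels and Spectral Theory*, Cambridge University Press, 1989.
6. Droniou, J., Raymond, J.-P. – *Optimal pointwise control of semilinear parabolic equations*, Nonlinear Anal. 39 (2000), 135–156.
7. Friedman, A. – *Partial Differential Equations of Parabolic Type*, Prentice-Hall, 1964.
8. Gilbarg, D., Trudinger, N.S. – *Elliptic Partial Differential Equations of Second Order*, 2nd ed., Springer, 1983.
9. Heltai, L., Lei, W. – *A priori error estimates of regularized elliptic problems*, arXiv:1911.02293.
10. Hosseini, B., Nigam, N., Stockie, J.M. – *On regularizations of the delta distribution*, arXiv:1412.4139.
11. Ladyženskaja, O.A., Solonnikov, V.A., Ural'ceva, N.N. – *Linear and Quasi-linear Equations of Parabolic Type*, Amer. Math. Soc., 1968.
12. Lions, J.L. – *Some Methods in the Mathematical Analysis of Systems and Their Control*, Gordon and Breach, 1981.
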